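# Counts are almost sufficient in agent-based models of disease transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the agents of an epidemic model have their own infection and recovery rates, the number of infected agents is not a Markov chain, and the exact filter involves all $2^N$ configurations of the population. We ask how long the memory of this count is. We consider fully connected populations of two-state agents whose individual transitions have odds ratios between $1$ and $R$. Given any sequence of counts, however unlikely, we show that the maximal correlation between successive configurations is at most $1-1/R$, for every $N$. As a result, the last $\mathcal O(R\log N)$ counts determine the filtering distribution of the whole population up to a small relative error, and the order $\log N$ is necessary. For bounded $R$ and polynomial time horizons, we obtain a deterministic approximation of the likelihood of noisy counts at cost $N^{\mathcal O(\log N)}$. This cost is optimal for the class of models under the exponential time hypothesis. We also show that a Gibbs sampler for the agent states given the counts relaxes in a bounded number of sweeps.

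## 1 Introduction

### 1.1 Statistical inference from counts

Epidemic data often consist of noisy counts of infected individuals. If agents are interchangeable and mix uniformly, the true count is a Markov chain and the likelihood is tractable. Ju, Heng and Jacob (2021) considered models in which each of the $N$ agents has its own rates. They pointed out that the reduction to counts is then lost, and that the forward algorithm costs $\mathcal O(4^NT)$ over $T$ time steps. Their particle filters are guided by a coarse-grained model, in which the count is made Markov by averaging the rates. The cost per particle is polynomial, but the constants in their error bounds are not controlled in $N$.

Later work includes other proposal distributions (Rimella et al., 2023) and an approximate likelihood for individual-level data, whose maximizer is consistent as $N\to\infty$ with $T$ fixed (Rimella et al., 2025). Inference from counts of identically distributed individuals was studied by Sheldon and Dietterich (2011).

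We keep the individual rates and ask how many past counts are needed to summarize the population. A likelihood has to be evaluated at parameters that fit the data poorly, so we look for an answer that holds in relative error for every sequence of counts.

This is a question of filter stability in high dimension. Arguments based on the Hilbert metric (Atar and Zeitouni, 1997; Le Gland and Oudjane, 2004) hold for all data, but give here a memory that is exponential in $N$. The dimension-free results of Rebeschini and van Handel (2015a) and Rimella and Whiteley (2022) require weak interactions and local observations, whereas a count is a hard constraint on all agents at once. In general, conditioning can destroy the ergodicity of a large system (Rebeschini and van Handel, 2015b). Karjalainen et al. (2023) improved an exponential forgetting time to $\mathcal O(\log N)$ for the particles of a particle filter, which are exchangeable and are not conditioned on their counts.

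Our main tools are the strongly Rayleigh distributions of Borcea et al. (2009), and a Poincaré inequality of the kind that Chen and Liu (2026) used to count common bases of two matroids. That inequality concerns moves of one element at a time. The new step is to turn it into a dimension-free bound on the correlation between two entire configurations.

### 1.2 Agent-based models of disease transmission and their memory

Let $N\ge2$. Agent $n\in[1:N]$ has state $X_t^n\in\{0,1\}$ at time $t\in[0:T]$, where $1$ stands for infected. We write $I(x)=\sum_nx^n$, $I_t=I(X_t)$ and $\Omega_i=\{x\in\{0,1\}^N:I(x)=i\}$. The initial states are independent Bernoulli variables with probabilities $\alpha_0^n\in(0,1)$. Given $X_{t-1}\in\Omega_i$, the agents move independently with transition matrices

$$
P_t^n(i)=\begin{pmatrix}1-a_t^n(i)&a_t^n(i)\\ b_t^n(i)&1-b_t^n(i)\end{pmatrix}.\tag{1}
$$

The observations are conditionally independent and depend only on the current count. We write $g_t(i)=p(y_t\mid I_t=i)$, so that the likelihood is $p(y_{0:T})=\mathbb E\prod_{t=0}^Tg_t(I_t)$.

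The persistence of an agent is measured by the odds ratio

$$
r_t^n(i)=\frac{(1-a_t^n(i))(1-b_t^n(i))}{a_t^n(i)\,b_t^n(i)} .
$$

Our assumptions have the form $1\le r_t^n(i)\le R$, which is understood to include that the entries of (1) are positive. The lower bound is equivalent to $a_t^n(i)+b_t^n(i)\le1$. It says that being infected does not make an agent less likely to be infected at the next step.

The susceptible-infected-susceptible (SIS) model of Ju et al. (2021) on a fully connected network corresponds to

$$
a_t^n(i)=\lambda^n\min\{i/(N-1),1\},\qquad b_t^n(i)=\gamma^n,\qquad g_t(i)=\mathrm{Bin}(y_t;i,\rho).\tag{2}
$$

When discussing (2), we assume that $\lambda^n,\gamma^n\ge c$ for a constant $c>0$ and that $\lambda^n+\gamma^n\le1$. Then

$$
1\le r_t^n(i)\le \frac{N}{c^2i},\qquad i\in[1:N],\tag{3}
$$

so $R$ is bounded as long as a fixed fraction of the population is infected.

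The article proceeds as follows. Section 2 treats a single transition and gives the correlation bound on which our upper bounds rest. Section 3 shows that a logarithmic number of counts is almost sufficient, and applies this to likelihood approximation and to sampling. Section 4 shows that the orders of the memory and of the cost cannot be improved. Section 5 discusses limitations. Proofs are collected in the appendices.

## 2 Agent-based model with a single transition

### 2.1 Strongly Rayleigh weights

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary parts. A nonzero function $\pi:\Omega_i\to[0,\infty)$ is *strongly Rayleigh* if its generating polynomial $G_\pi(z)=\sum_x\pi(x)\prod_nz_n^{x^n}$ is stable. Examples are point masses and conditional Bernoulli distributions, which are the laws of independent Bernoulli variables given their sum.

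Let $P^1,\dots,P^N$ be $2\times2$ matrices with positive entries, not necessarily stochastic, with odds ratios $r_n=P^n(0,0)P^n(1,1)/\{P^n(0,1)P^n(1,0)\}$. A transition from count $i$ to count $j$ is described by the matrix

$$
K(x,x')=\prod_{n=1}^NP^n(x^n,x'^n),\qquad x\in\Omega_i,\ x'\in\Omega_j.\tag{4}
$$

Such transitions do not preserve conditional Bernoulli distributions in general, but they preserve the larger class.

**Lemma 2.1.** *Suppose that $r_n\ge1$ for all $n$. If $\pi$ on $\Omega_i$ and $\psi$ on $\Omega_j$ are strongly Rayleigh, then so are $\pi K$ and $K\psi$.*

In particular, given the counts, the filtering distributions and the backward information filter are strongly Rayleigh at all times.

### 2.2 Correlation between successive configurations

The *maximal correlation* of a pair $(X,X')$ is the smallest $\kappa\ge0$ such that $\mathrm{Cov}(f(X),h(X'))\le\kappa\{\mathrm{Var}f(X)\,\mathrm{Var}\,h(X')\}^{1/2}$ for all real functions $f$ and $h$.

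**Proposition 2.1.** *Let $\pi$ and $\psi$ be strongly Rayleigh, and suppose that $1\le r_n\le R$ for all $n$. Under the distribution proportional to $\pi(x)K(x,x')\psi(x')$, the maximal correlation between $X$ and $X'$ is at most $1-1/R$.*

The bound does not depend on $N$, on the counts, or on the information about the past and the future carried by $\pi$ and $\psi$. For comparison, if $i=j=N/2$ and all $r_n$ equal $R>1$, the contraction coefficient of $K$ in the Hilbert metric is $\tanh(N\log R/4)\approx1-2R^{-N/2}$.

The gap $1/R$ is optimal up to a factor of two. Indeed, for $N=2$, $i=j=1$ and $r_1=r_2=R$, the weights can be chosen so that the joint distribution is proportional to $\begin{pmatrix}R&1\\1&R\end{pmatrix}$. The correlation is then $1-2/(R+1)$.

Both results are proved in Appendix A. To bound the correlation, we take the most correlated pair of functions and extend them to configurations with one element removed. The Poincaré inequality bounds the variance of their sum by the effects of these removals. Each effect is a conditional covariance, and the squared covariances add up to at most a multiple of one conditional variance. This is why no factor of $N$ appears.

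## 3 Susceptible-Infected-Susceptible model

We state the results for the general model (1) and specialize them to (2). The proofs are in Appendix B.

### 3.1 Forgetting given the counts

**Proposition 3.1.** *Let $0\le s<t\le T$, and let $i_{s:t}$ be counts such that $1\le r_u^n(i_{u-1})\le R_u<\infty$ for all $n$ and all $u\in[s+1:t]$. Define*

$$
\Delta=N^2\operatorname{artanh}\Big(\prod_{u=s+1}^t(1-1/R_u)\Big).
$$

*Then, for all $x,\tilde x\in\Omega_{i_s}$ and $x'\in\Omega_{i_t}$,*

$$
\mathbb P(X_t=x'\mid X_s=x,I_{s+1:t}=i_{s+1:t})\le e^{\Delta}\,\mathbb P(X_t=x'\mid X_s=\tilde x,I_{s+1:t}=i_{s+1:t}).\tag{5}
$$

Here and below, conditioning on $X_s=x$ refers to the process started from $x$ at time $s$.

The filtering distribution $p(x_t\mid i_{0:t})$ is a mixture over $x$ of the distributions in (5). Suppose that $R_u\le R$, let $\varepsilon\in(0,1]$, and take $t-s=L\ge R\log(2N^2/\varepsilon)$. Then $\Delta\le\varepsilon$, so the counts $i_{t-L:t}$ determine the filtering probability of every configuration within a factor $e^{\pm\varepsilon}$. The same follows for every event in the future. In this sense, the count is a Markov chain of order $\mathcal O(R\log N)$.

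By (5), the probability of the counts after time $t$, given $X_s=x$ and $i_{s+1:t}$, also varies with $x$ by a factor of at most $e^\varepsilon$. Hence, for exact counts, the backward information filter that defines the optimal proposal of Ju et al. (2021) can be truncated after $L$ steps, up to a constant and a factor $e^{\pm\varepsilon}$.

### 3.2 Marginal likelihood approximation

With noisy observations the counts are latent, and we sum over them by running the forward algorithm on windows of recent counts. Since (3) deteriorates at low prevalence, we record the full configuration when few agents are infected.

Fix integers $d\in[0:N-1]$ and $L\ge1$. Let $Z_t=X_t$ if $I_t\le d$, and $Z_t=I_t$ otherwise. To treat the initial time like the others, set $Z_{-1}=X_{-1}=(0,\dots,0)$ and $a_0^n(0)=\alpha_0^n$.

Given a path $z_{-1:t}$, we define its *window* $W_t=(s,x,i_{s+1:t})$ as follows.

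- If some time in $[t-L:t]$ has a count of at most $d$, then $s$ is the latest such time and $x=z_s$.
- Otherwise $s=t-L$, and $x$ is the configuration in which the first $i_s$ agents are infected.

The window $W_{t+1}$ is a function of $W_t$ and $z_{t+1}$. We define approximate transition probabilities by

$$
\hat p_{t+1}(z\mid W_t)=\mathbb P(Z_{t+1}=z\mid X_s=x,\ I_{s+1:t}=i_{s+1:t}),\tag{6}
$$

with the value zero if these counts are impossible.

> **Algorithm 1: Forward algorithm on windows of counts**
>
> **Input:** the model, the observations, and the integers $d$ and $L$.
>
> 1. Set $\phi_{-1}=1$ on the single window at time $-1$, and $\phi_t=0$ for $t\ge0$.
> 2. For $t=0,\dots,T$, each window $W$ with $\phi_{t-1}(W)>0$, and each value $z$ of $Z_t$:
>    - let $i$ be the count of $z$, and let $W'$ be the updated window;
>    - add $\phi_{t-1}(W)\,\hat p_t(z\mid W)\,g_t(i)$ to $\phi_t(W')$.
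>
> **Output:** $\hat p(y_{0:T})=\sum_W\phi_T(W)$.

**Proposition 3.2.** *Let $T\ge1$ and $\varepsilon\in(0,1]$. Suppose that $1\le r_t^n(i)\le R_t$ for all $n$, all $t\in[1:T]$ and all $i>d$ with $g_{t-1}(i)>0$, where $R_t\in[1,\infty)$. Suppose also that*

$$
\sum_{u=s+1}^{s+L}\frac1{R_u}\ge\log\frac{2N^2T}{\varepsilon}\qquad\text{whenever }0\le s\le T-L.\tag{7}
$$

*Then Algorithm 1 uses $TN^{\mathcal O(d+L)}$ arithmetic operations, and*

$$
e^{-\varepsilon}p(y_{0:T})\le\hat p(y_{0:T})\le e^{\varepsilon}p(y_{0:T}).
$$

If $R_t\le R$ and $d=0$, the cost is $TN^{\mathcal O(R\log(NT/\varepsilon))}$. Backward sampling gives a path of counts whose law is within a factor $e^{\pm2\varepsilon}$ of its posterior distribution.

In the SIS model, binomial reporting forces $I_t\ge y_t$. By (3), we can therefore take $1/R_t=c^2\max\{y_{t-1},d+1\}/N$. This has two consequences, valid for every reporting rate $\rho\in(0,1]$.

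1. **Established outbreaks.** Fix $\delta>0$, and suppose that $y_t\ge\delta N$ at all but $\mathcal O(\log N)$ times. The exceptions allow for a phase of growth from a few initial cases. With $d=0$, the cost is $TN^{\mathcal O(\log(NT/\varepsilon))}$.
2. **Arbitrary data.** With $d=\lfloor\sqrt N\rfloor$, the cost is $TN^{\mathcal O(\sqrt N\log(NT/\varepsilon))}$.

When $T$ and $1/\varepsilon$ are polynomial in $N$, the first cost is quasi-polynomial and the second is subexponential. The earlier guarantees that we know for arbitrary data are exponential, either in $N$ for the forward algorithm or in $T$ for a sum over all paths of counts.

### 3.3 Posterior sampling of agent states given the counts

Given the counts and the configurations at all other times, denoted by $X_{-t}$, the configuration $X_t$ has a conditional Bernoulli distribution. It can be sampled exactly in $\mathcal O(N^2)$ operations, or approximately with the swap chain of Heng et al. (2020). These updates define a Gibbs sampler for $p(x_{0:T}\mid i_{0:T})$.

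**Proposition 3.3.** *Suppose that $1\le r_t^n(i_{t-1})\le R$ for all $n$ and all $t\in[1:T]$. There is a constant $C(R)\le\exp\{\mathcal O(\log^2(2R))\}$, depending only on $R$, such that under $p(x_{0:T}\mid i_{0:T})$ every real function $F$ satisfies*

$$
\mathrm{Var}\,F\le C(R)\sum_{t=0}^T\mathbb E\,\mathrm{Var}(F\mid X_{-t}).
$$

Thus the random scan sampler has a relaxation time of at most $C(R)$ sweeps of $T+1$ updates, for all $N$, $T$ and counts.

## 4 Lower bounds

The propositions of this section are proved in Appendix C.

### 4.1 Length of the memory

Logarithmic memory already occurs with two types of agents, when at least half of the population is infected throughout.

**Proposition 4.1.** *For every even $N$, there is an SIS model (2) with two types of agents, $\lambda^n,\gamma^n\ge1/6$ and $\lambda^n+\gamma^n\le1$, such that for all $L\ge0$,*

$$
\log\frac{\mathbb P(I_{L+2}=N\mid I_0=N,\ I_1=\dots=I_{L+1}=N/2)}{\mathbb P(I_{L+2}=N\mid I_0=N/2,\ I_1=\dots=I_{L+1}=N/2)}\ \ge\ \frac{N}{100\cdot2^{L}}-(2L+3)\log N .
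$$

The two histories share their last $L+1$ counts. Yet the right-hand side diverges as $N\to\infty$ if $L\le(1-\eta)\log_2N$ for a fixed $\eta>0$.

Some dependence on prevalence is also necessary. In (2), take $N\ge4$, $\lambda^n=(N-1)/(2N-3)$, $\gamma^1=1/5$ and $\gamma^n=2/5$ for $n\ge2$. Suppose that every count equals one, and record only whether the infected agent is agent 1. The matrix (4) then reduces to a multiple of

$$
\begin{pmatrix}4&(N-1)/(2N-4)\\ 1/(N-2)&4\end{pmatrix}.
$$

Its $L$-th power has odds ratio $\coth^2(L\vartheta)$, where $\tanh\vartheta=\sqrt{2N-2}/(8N-16)$. So (5) cannot hold with bounded $\Delta$ until $L$ is of order $\sqrt N$.

### 4.2 Cost of likelihood approximation

The exponential time hypothesis (Impagliazzo and Paturi, 2001) implies that 3-SAT on $v$ variables cannot be decided in time $2^{o(v)}$.

**Proposition 4.2.** *Consider models (1), given as tables, in which all odds ratios belong to $\{1,9\}$, $T\le\log_2N$, and $g_t(i)=\mathrm{Bin}(N/4;i,1/2)$. Under the exponential time hypothesis, no deterministic algorithm approximates $\log p(y_{0:T})$ within $N^{1/3}$ for all such models in time $N^{o(\log N)}$.*

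The same reduction applies to randomized algorithms under the randomized version of the hypothesis. Together with Proposition 3.2, it identifies the complexity of likelihood approximation in the class (1) with bounded odds ratios as $N^{\Theta(\log N)}$, for $T$ and $1/\varepsilon$ polynomial in $N$.

The difficulty is caused by under-reporting. For exact counts, the stability behind Lemma 2.1 allows a direct application of the main algorithm of Chen and Liu (2026).

**Proposition 4.3.** *Suppose that the probabilities in the model are rational and that $1\le r_t^n(i_{t-1})<\infty$ for all $n$ and $t$. Then $\mathbb P(I_{0:T}=i_{0:T})$ admits a fully polynomial randomized approximation scheme.*

## 5 Discussion

Individual rates destroy the Markov property of the count, but in an established outbreak its memory grows only logarithmically with the population size. This holds along every path of counts, which is what makes it useful for likelihood calculations. Algorithm 1 is a complexity result, and its exponent is too large for practical use. The Gibbs sampler of Section 3.3 is simple to implement, but Proposition 3.3 does not cover updates of the counts or of the parameters.

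Several questions remain open. The hard instances of Proposition 4.2 depend irregularly on the count, so a polynomial algorithm may still exist for the SIS model (2) with $\rho<1$. The condition $\lambda^n+\gamma^n\le1$ is automatic for step sizes $h\le1/2$ in the parametrization of Ju et al. (2021), but it is a restriction for $h=1$, and our proof of Lemma 2.1 needs it. At the lowest prevalence, our bounds place the memory between the orders $\sqrt N$ and $N\log N$. Finally, we have not treated sparse contact networks or permanent immunity.

## A Strongly Rayleigh distributions

### A.1 Preservation under transitions

We use two standard facts, in which the zero polynomial is allowed as an outcome.

- Stability is preserved by products, positive rescaling of variables, differentiation, setting a variable to zero, and limits of bounded degree (Wagner, 2011, Section 2).
- The homogenization of a stable polynomial with nonnegative coefficients is stable (Borcea et al., 2009, Theorem 4.5). Differentiating in the new variable and setting it to zero shows that every homogeneous component of such a polynomial is stable.

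*Proof of Lemma 2.1.* Suppose first that all $r_n>1$. The map

$$
M_n(z)=\frac{P^n(1,0)+P^n(1,1)z}{P^n(0,0)+P^n(0,1)z}\tag{8}
$$

has positive determinant, so it preserves the open upper half-plane. Hence

$$
\sum_{x\in\Omega_i}\pi(x)\prod_n\{P^n(x^n,0)+P^n(x^n,1)z_n\}
=G_\pi(M_1(z_1),\dots,M_N(z_N))\prod_n\{P^n(0,0)+P^n(0,1)z_n\}
$$

is stable. Its component of degree $j$ is $G_{\pi K}$, which is nonzero. The case $r_n\ge1$ follows by taking limits. Transposing the matrices gives the claim for $K\psi$. ∎

### A.2 A Poincaré inequality

The next lemma is a variant of the inequality for soft intersections of Chen and Liu (2026, Theorem 1.14 and Section 5.1). We include a proof because we need the exact weights. It uses the Bochner-type method of Boudou et al. (2006). We write $U-n$ and $U+n$ for the removal and the addition of an element.

**Lemma A.1.** *Let $\nu_1$ and $\nu_2$ be strictly positive, strongly Rayleigh weights on the subsets of $[1:N]$ of two given sizes. Let $r_n\ge1$, and let $(U,V)$ have distribution*

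$$
\mu(U,V)\propto\nu_1(U)\,\nu_2(V)\prod_{n\in U\cap V}r_n^{-1}.\tag{9}
$$

*For every real function $F$ defined on all pairs of subsets,*

$$
\mathrm{Var}\,F\le\mathbb E\sum_{n\in U}r_n^{\mathbb 1(n\in V)}\{F(U,V)-F(U-n,V)\}^2+\mathbb E\sum_{n\in V}r_n^{\mathbb 1(n\in U)}\{F(U,V)-F(U,V-n)\}^2.\tag{10}
$$

*Proof.* Identify $(U,V)$ with a subset $S$ of $[1:N]\times\{1,2\}$, and call $(n,1)$ and $(n,2)$ partners. Write $\mu=\nu\tau$, where $\tau(S)=\prod_{n\in U\cap V}r_n^{-1}$ and $\nu\propto\nu_1\otimes\nu_2$ is extended by zero to all other subsets. The polynomial $G_\nu$ is stable.

For a set $B$ obtained by removing one element from a set in the support of $\nu$, let

$$
\bar F(B)=\frac{\sum_{e\notin B}\nu(B+e)F(B+e)}{\sum_{e\notin B}\nu(B+e)} .
$$

For $e\in S$, define $u_e(S)=F(S)-\bar F(S-e)$ and $w_e(S)=\tau(S-e)/\tau(S)$. The $w_e$ are the weights in (10). Let $\mathcal LF(S)=\sum_{e\in S}w_e(S)u_e(S)$. For any function $F'$,

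$$
\mathbb E[F'\mathcal LF]=\sum_B\tau(B)\sum_{e\notin B}\nu(B+e)\{F'(B+e)-\bar F'(B)\}\{F(B+e)-\bar F(B)\}.
$$

Thus $\mathcal L$ is self-adjoint and nonnegative on $L^2(\mu)$, with $\mathbb E[F\mathcal LF]=\mathbb E\sum_ew_eu_e^2$. Its kernel consists of the constants, because the support is connected by exchanges of one element.

*A local inequality.* Let $A$ be obtained by removing two elements from a set in the support. For distinct $e,e'\notin A$, put $H_{ee'}=\nu(A+e+e')$ and $F_{ee'}=F(A+e+e')$, and set $H_{ee}=0$. Let $\varphi_e=\bar F(A+e)$, discarding the indices whose row of $H$ is zero. We claim that

$$
\sum_{e,e'}H_{ee'}(F_{ee'}-\varphi_e)(F_{ee'}-\varphi_{e'})\ge0.\tag{11}
$$

After subtracting a constant from $F$, we can assume that $\mathbf 1^\top H\varphi=0$. The quadratic form $z^\top Hz$ is twice the derivative of $G_\nu$ in the variables of $A$, so it is stable. At $z=\varphi+\sqrt{-1}\,\theta\mathbf 1$ it equals $\varphi^\top H\varphi-\theta^2\mathbf 1^\top H\mathbf 1$. This cannot vanish for any $\theta>0$, so $\varphi^\top H\varphi\le0$.

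Using $\sum_{e'}H_{ee'}F_{ee'}=\varphi_e\sum_{e'}H_{ee'}$, the left-hand side of (11) equals

$$
\sum_{e,e'}H_{ee'}(F_{ee'}-\varphi_e-\varphi_{e'})^2-\varphi^\top H\varphi ,
$$

which proves the claim.

*The spectral gap.* Multiplying (11) by $\tau(A)$ and summing over $A$ gives

$$
\mathbb E\sum_{e\ne e'\in S}\frac{\tau(S-e-e')}{\tau(S)}\,u_eu_{e'}\ge0.\tag{12}
$$

The ratio in (12) equals $w_ew_{e'}$ unless $e$ and $e'$ are partners. For the partners $(n,1)$ and $(n,2)$ it equals $r_n$, while $w_ew_{e'}=r_n^2$. Expanding the square and using (12), we obtain

$$
\begin{aligned}
\mathbb E(\mathcal LF)^2&\ge\mathbb E\sum_{e\in S}w_e^2u_e^2+2\,\mathbb E\sum_{n\in U\cap V}r_n(r_n-1)u_{(n,1)}u_{(n,2)}\\
&=\mathbb E\sum_{e\in S}w_eu_e^2+\mathbb E\sum_{n\in U\cap V}r_n(r_n-1)\{u_{(n,1)}+u_{(n,2)}\}^2\ \ge\ \mathbb E[F\mathcal LF].
\end{aligned}
$$

Every nonzero eigenvalue of $\mathcal L$ is therefore at least one, so $\mathrm{Var}\,F\le\mathbb E\sum_ew_eu_e^2$. Finally, $\bar F(B)$ minimizes $\theta\mapsto\sum_e\nu(B+e)\{F(B+e)-\theta\}^2$. Replacing it by $F(B)$ gives (10). ∎

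**Lemma A.2.** *Let $V$ have a strictly positive, strongly Rayleigh distribution on the subsets of a given nonzero size, and let $m_n=\mathbb P(n\in V)$. For every real function $h$,*

$$
\sum_n\frac{\mathrm{Cov}(h(V),\mathbb 1(n\in V))^2}{m_n}\le\mathrm{Var}\,h(V).
$$

*Proof.* Denote the left-hand side by $\Sigma$. Let $F(V)=\sum_{n\in V}c_n$ with $c_n=\mathrm{Cov}(h,\mathbb 1(n\in V))/m_n$. Lemma A.1 with $U=\emptyset$ gives $\mathrm{Var}\,F\le\sum_nc_n^2m_n=\Sigma$. Hence $\Sigma=\mathrm{Cov}(h,F)\le(\Sigma\,\mathrm{Var}\,h)^{1/2}$. ∎

### A.3 Maximal correlation

*Proof of Proposition 2.1.* We can assume that $0<i,j<N$, since otherwise one of the variables is constant. We can also assume that $\pi$ and $\psi$ are strictly positive. Indeed, apply Lemma 2.1 between equal counts, with $P^n=\begin{pmatrix}1&\eta\\\eta&1\end{pmatrix}$ and $\eta\downarrow0$. This approximates any strongly Rayleigh weight by positive ones, and the covariance inequality passes to the limit.

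Let $U=\{n:X^n=1\}$ and $V=\{n:X'^n=0\}$. Up to a constant,

$$
K(X,X')=\prod_{n\in U}\frac{P^n(1,1)}{P^n(0,1)}\ \prod_{n\in V}\frac{P^n(0,0)}{P^n(0,1)}\ \prod_{n\in U\cap V}r_n^{-1}.
$$

As a function of $V$, the weight $\psi$ has generating polynomial $z_1\cdots z_NG_\psi(1/z_1,\dots,1/z_N)$. This is stable, because by conjugation $G_\psi$ has no zero with all variables in the lower half-plane. The first two products in the display only rescale variables. So $(U,V)$ has a distribution of the form (9).

Let $\kappa$ be the maximal correlation, and suppose that $\kappa>0$. By the singular value decomposition, there are functions $f(U)$ and $h(V)$ with mean zero and variance one such that

$$
\mathbb E[h\mid U]=\kappa f,\qquad\mathbb E[f\mid V]=\kappa h .
$$

In particular, $\mathbb E[fh]=\kappa$ and $\mathbb E\,\mathrm{Var}(h\mid U)=\mathbb E\,\mathrm{Var}(f\mid V)=1-\kappa^2$.

For a set $B\subseteq[1:N]$ of any size, let $\mathbb P_B$ be the distribution of $V$ proportional to $\nu_2(V)\prod_{n\in B\cap V}r_n^{-1}$, and put $\hat h(B)=\mathbb E_B[h]$. Define $\hat f$ symmetrically. We will apply (10) to $F(U,V)=\hat h(U)+\hat f(V)$. On the support of $\mu$ this function equals $\kappa(f+h)$, so

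$$
\mathrm{Var}\,F=2\kappa^2(1+\kappa).\tag{13}
$$

Fix $U$ in the support and $n\in U$. Then $\mathbb P_U$ is the conditional distribution of $V$ given $U$. Let $m_n=\mathbb P_U(n\in V)$. The density of $\mathbb P_{U-n}$ with respect to $\mathbb P_U$ is

$$
\frac{1+(r_n-1)\mathbb 1(n\in V)}{1+(r_n-1)m_n},
$$

and therefore

$$
\hat h(U-n)-\hat h(U)=\frac{(r_n-1)\,\mathrm{Cov}_U(h,\mathbb 1(n\in V))}{1+(r_n-1)m_n}.
$$

This difference does not depend on $V$, and the weight $r_n^{\mathbb 1(n\in V)}$ has conditional mean $1+(r_n-1)m_n$. So, given $U$, the first sum in (10) has expectation

$$
\sum_{n\in U}\frac{(r_n-1)^2m_n}{1+(r_n-1)m_n}\cdot\frac{\mathrm{Cov}_U(h,\mathbb 1(n\in V))^2}{m_n}.
$$

The first factor is at most $(r_n-1)^2/r_n\le(R-1)^2/R$. Since $\mathbb P_U$ is strongly Rayleigh, Lemma A.2 bounds the whole sum by $\{(R-1)^2/R\}\,\mathrm{Var}(h\mid U)$.

The second sum in (10) is treated in the same way. With (13), we obtain

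$$
2\kappa^2(1+\kappa)\le2\,\frac{(R-1)^2}{R}\,(1-\kappa^2),\qquad\text{that is,}\qquad\kappa^2\le\frac{(R-1)^2}{R}(1-\kappa).
$$

The difference between the two sides of the last inequality is increasing in $\kappa\ge0$ and vanishes at $\kappa=1-1/R$. Hence $\kappa\le1-1/R$. ∎

## B Forgetting and its consequences

### B.1 From correlations to relative errors

Fix the counts, and let $K_u$ be the matrix (4) on $\Omega_{i_{u-1}}\times\Omega_{i_u}$ built from the matrices $P_u^n(i_{u-1})$. For strongly Rayleigh $\pi$ and $\psi$, consider the Markov chain with joint distribution proportional to

$$
\pi(x_s)\prod_{u=s+1}^tK_u(x_{u-1},x_u)\ \psi(x_t).\tag{14}
$$

By Lemma 2.1, each pair $(X_{u-1},X_u)$ has a distribution covered by Proposition 2.1. The maximal correlation is the norm of a conditional expectation operator on centred functions, so it is submultiplicative along a Markov chain. Under (14), the maximal correlation of $(X_s,X_t)$ is thus at most $\kappa=\prod_{u=s+1}^t(1-1/R_u)$.

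*Proof of Proposition 3.1.* Let $K=K_{s+1}\cdots K_t$, and define

$$
D(x,\tilde x;x',\tilde x')=\log\frac{K(x,x')K(\tilde x,\tilde x')}{K(x,\tilde x')K(\tilde x,x')} .
$$

Suppose first that $x$ and $\tilde x$ differ by one swap of an infected and a susceptible agent, and likewise $x'$ and $\tilde x'$. Any positive weight on $\{x,\tilde x\}$ is strongly Rayleigh, because its generating polynomial is a monomial times a linear form with positive coefficients. The same holds for $\{x',\tilde x'\}$.

Choose such weights $\pi$ and $\psi$ so that the $2\times2$ table of $(X_s,X_t)$ under (14) is proportional to

$$
\begin{pmatrix}e^{D/4}&e^{-D/4}\\e^{-D/4}&e^{D/4}\end{pmatrix}.
$$

This is possible because positive $2\times2$ matrices with equal odds ratios differ by a scaling of rows and columns. The correlation in this table is $\tanh(D/4)$, so $|D|\le4\operatorname{artanh}\kappa$.

Any two configurations with the same count are joined by at most $N/2$ swaps, and $D$ is additive along such paths in each of its two pairs of arguments. So $|D|\le\Delta$ in general, that is,

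$$
K(x,x')K(\tilde x,\tilde x')\le e^\Delta K(\tilde x,x')K(x,\tilde x').
$$

Summing over $\tilde x'$ and dividing by the two row sums gives (5). ∎

### B.2 Marginal likelihood approximation

*Proof of Proposition 3.2.* Fix a path $z_{0:T}$ with $g_t(i_t)>0$ for all $t$. Other paths contribute to neither $p(y_{0:T})$ nor $\hat p(y_{0:T})$. Suppose that $z_{0:t}$ has positive probability, and compare (6) with $\mathbb P(Z_{t+1}=z_{t+1}\mid Z_{0:t}=z_{0:t})$.

If the window starts at a count of at most $d$, the two are equal by the Markov property. This includes the initial step.

Otherwise, all the counts $i_{t-L:t}$ exceed $d$, and the true probability is a mixture over $x\in\Omega_{i_{t-L}}$ of the right-hand side of (6). By Proposition 3.1, the two agree within a factor $e^{\pm\Delta}$. Condition (7) and the inequality $\operatorname{artanh}\theta\le2\theta$ on $[0,1/2]$ give

$$
\Delta\le N^2\operatorname{artanh}\{\varepsilon/(2N^2T)\}\le\varepsilon/T.
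$$

By induction on $t$, the product $\prod_{t=0}^T\hat p_t(z_t\mid W_{t-1})$ is within a factor $e^{\pm\varepsilon}$ of $\mathbb P(Z_{0:T}=z_{0:T})$, including when the latter is zero. Multiplying by $\prod_tg_t(i_t)$ and summing over paths proves the error bound.

For the cost, at most $(N+1)^d$ configurations have a count of at most $d$. So each step involves $N^{\mathcal O(d+L)}$ pairs $(W,z)$. The probability $\mathbb P(I_{s+1:t}=i_{s+1:t}\mid X_s=x)$ is the coefficient of $\prod_u\zeta_u^{i_u}$ in

$$
\prod_{n=1}^N\ \sum_{\xi_{s:t}\,:\,\xi_s=x^n}\ \prod_{u=s+1}^tP_u^n(i_{u-1})(\xi_{u-1},\xi_u)\,\zeta_u^{\xi_u},
$$

where the sums run over binary sequences. To prescribe the last configuration, we also fix $\xi_t$ in each factor. Hence (6) is a ratio of two coefficients of products of $N$ multi-affine polynomials in at most $L+1$ variables. Multiplying these out takes $N^{\mathcal O(L)}$ operations. ∎

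### B.3 Gibbs sampling

*Proof of Proposition 3.3.* Let $\kappa=1-1/R$. For a set of times $J$, write $\mathcal V(J)=\mathbb E\,\mathrm{Var}(F\mid X_{J^c})$. Given the configurations outside an interval, those inside have a distribution of the form (14) with conditional Bernoulli boundary weights.

*Short intervals.* We use the usual bisection argument (Martinelli, 1999). Split an interval $J$ into adjacent intervals $J_1$ and $J_2$. Given $X_{J^c}$, the blocks $X_{J_1}$ and $X_{J_2}$ have maximal correlation at most $\kappa$, by the Markov property and Proposition 2.1. The sum of the two conditional expectation operators therefore has norm at most $1+\kappa$ on centred functions. This gives

$$
(1-\kappa)\mathcal V(J)\le\mathcal V(J_1)+\mathcal V(J_2).
$$

By induction, every interval of length at most $2^j$ satisfies

$$
\mathcal V(J)\le R^j\sum_{t\in J}\mathcal V(\{t\}).\tag{15}
$$

*Long horizons.* Let $\ell=2^j$ be the smallest power of two with $(\ell+1)e^{-2\ell/R}\le1/4$, so that $\ell=\mathcal O(R\log(2R))$. For any function $G$, write $G_t=\mathbb E[G\mid X_{0:t}]$, $G_{-1}=\mathbb EG$ and $d_tG=G_t-G_{t-1}$. With $\|\cdot\|$ the $L^2$ norm, we have $\mathrm{Var}\,F=\sum_t\|d_tF\|^2$.

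Fix $t$, and let $J_t=[t:t+\ell-1]\cap[0:T]$ and $G=\mathbb E[F\mid X_{J_t^c}]$. Then $\|d_t(F-G)\|^2\le\mathcal V(J_t)$. If $t+\ell>T$, then $d_tG=0$.

Otherwise, the Markov property gives $G_{t+\ell}=\mathbb E[F\mid X_{0:t-1},X_{t+\ell}]$, and also $G_{t-1}=F_{t-1}$. Given $X_{0:t-1}$, the pair $(X_t,X_{t+\ell})$ has maximal correlation at most $\kappa^\ell$. Hence

$$
\|d_tG\|^2\le\kappa^{2\ell}\|G_{t+\ell}-F_{t-1}\|^2\le\kappa^{2\ell}\|F_{t+\ell}-F_{t-1}\|^2=\kappa^{2\ell}\sum_{u=t}^{t+\ell}\|d_uF\|^2 .
$$

We now sum the inequality $\|d_tF\|^2\le2\|d_t(F-G)\|^2+2\|d_tG\|^2$ over $t$, and obtain

$$
\mathrm{Var}\,F\le2\sum_t\mathcal V(J_t)+2(\ell+1)\kappa^{2\ell}\,\mathrm{Var}\,F\le2\sum_t\mathcal V(J_t)+\tfrac12\mathrm{Var}\,F .
$$

Each time belongs to at most $\ell$ of the intervals $J_t$. By (15), the claim holds with $C(R)=4(2R)^j$. ∎

## C Lower bounds and exact counts

### C.1 Two types of agents

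*Proof of Proposition 4.1.* Let $N=2m$, with $m$ agents of each type, and choose

$$
(\lambda,\gamma,\alpha_0)=\Big(\frac{N-1}{6m},\frac13,\frac13\Big)\ \text{ for type 1},\qquad
(\lambda,\gamma,\alpha_0)=\Big(\frac{N-1}{3m},\frac16,\frac23\Big)\ \text{ for type 2}.
$$

Put $\xi^n=X^n$ for type 1 and $\xi^n=1-X^n$ for type 2. The count equals $m$ exactly when the sums of $\xi^n$ over the two types agree. At that count, every $\xi^n$ moves according to

$$
P=\begin{pmatrix}5/6&1/6\\1/3&2/3\end{pmatrix}.
$$

This matrix has second eigenvalue $1/2$. Its stationary distribution $\varpi=(2/3,1/3)$ is also the initial distribution of each $\xi^n$.

For positive vectors $u$ and $v$, give an individual path $\xi_{0:\ell}$ the weight $u(\xi_0)\prod_{t=1}^\ell P(\xi_{t-1},\xi_t)\,v(\xi_\ell)$. Let $Q_\ell(u,v)$ be the total product weight of the population paths along which the two sums agree at all $\ell+1$ times.

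Let $B(j_{0:\ell})$ be the total weight of the paths of $m$ agents with sums $j_{0:\ell}$. Then $Q_\ell(u,v)=\sum B(j_{0:\ell})^2$ and $\sum B(j_{0:\ell})=(uP^\ell v)^m$. By the Cauchy–Schwarz inequality and $m+1\le N$,

$$
N^{-\ell-1}(uP^\ell v)^N\le Q_\ell(u,v)\le(uP^\ell v)^N.\tag{16}
$$

Consider a configuration in which both sums equal $j$. The probability of reaching it in one step from the fully infected population is

$$
\{P(0,1)P(1,1)\}^j\{P(0,0)P(1,0)\}^{m-j}=\prod_nu(\xi^n),\qquad u=(\sqrt{10},2)/6 .
$$

The probability of moving from it to the fully infected population is

$$
\{P(1,0)P(1,1)\}^j\{P(0,0)P(0,1)\}^{m-j}=\prod_nv(\xi^n),\qquad v=(\sqrt5,\sqrt8)^\top/6 .
$$

The two conditional probabilities in the proposition are therefore $Q_L(u,v)/Q_L(u,\mathbf 1)$ and $Q_{L+1}(\varpi,v)/Q_{L+1}(\varpi,\mathbf 1)$. By (16), the logarithm of their ratio is at least

$$
N\log\frac{uP^Lv}{(u\mathbf 1)(\varpi v)}-(2L+3)\log N .
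$$

The fraction equals $1+c_02^{-L}$, where

$$
c_0=\Big(\frac{2}{2+\sqrt{10}}-\frac13\Big)\frac{3(\sqrt8-\sqrt5)}{2\sqrt5+\sqrt8}\in(0.013,0.014).
$$

Its logarithm is thus at least $2^{-L}/100$. ∎

### C.2 A reduction from satisfiability

*Proof of Proposition 4.2.* Take a 3-CNF formula with $M\ge1$ distinct clauses. After padding, it has $k^2$ variables with $k$ large, and $M\le8k^6$. Split the variables into $k$ blocks of size $k$. Let $q=2^k$, and identify the assignments of a block with the residues modulo $q$.

*The model.* Set $T=k$ and $N=2Mq^4$. Each clause has $q^4$ *positive* agents with $\alpha_0^n=3/4$, and $q^4$ *negative* agents with $\alpha_0^n=1/4$.

At step $t$, we read the previous count $i$ modulo $q$ as an assignment of block $t$. An agent changes state with probability $1/2$ if this assignment makes a literal of its clause true, and with probability $1/4$ otherwise. As an exception, negative agents always change state with probability $1/2$ at step $T$. All odds ratios are $1$ or $9$.

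For a full assignment $\omega=(\omega_1,\dots,\omega_k)$, let $\mathbb P_\omega$ be the model in which step $t$ uses $\omega_t$ regardless of the count. Under $\mathbb P_\omega$ the agents are independent. Let $\mathcal A_\omega$ be the event that $I_{t-1}\equiv\omega_t\pmod q$ for all $t\in[1:T]$. Then

$$
p(y_{0:T})=\sum_\omega\mathbb P_\omega(\mathcal A_\omega,\ Y_0=\dots=Y_T=N/4).\tag{17}
$$

Each step either halves the deviation of an agent's infection probability from $1/2$, or sets it to zero. If $\omega$ violates $M(\omega)$ clauses, it follows that

$$
\mathbb E_\omega I_t=\frac N2\quad\text{for }t<T,\qquad\mathbb E_\omega I_T=\frac N2+\frac{q^3M(\omega)}4 .
$$

*Unsatisfiable formulas.* For each $\omega$, the variable $Y_T$ is a sum of $N$ independent Bernoulli variables, with mean at least $N/4+q^3/8$. By Hoeffding's inequality and (17),

$$
p(y_{0:T})\le2^{k^2}\exp\{-q^2/(64M)\}.\tag{18}
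$$

*Satisfiable formulas.* Let $M(\omega)=0$. By Chebyshev's inequality and a union bound, with $\mathbb P_\omega$-probability at least $3/4$ we have $|I_t-N/2|\le\sqrt{(T+1)N}$ for all $t$.

Any such path can be moved into $\mathcal A_\omega$ by rewriting the trajectories of the first $q$ agents. This changes each count by at most $q\le\sqrt N$. These agents are independent of the others, and each choice of their trajectories has probability at least $4^{-q(T+1)}$. So with probability at least $\frac34\,4^{-q(T+1)}$, the event $\mathcal A_\omega$ holds and $|I_t-N/2|\le2\sqrt{(T+1)N}$ for all $t$.

For large $k$, such counts $i$ are at least $N/4$. The standard entropy bound on binomial probabilities then gives

$$
\mathrm{Bin}(N/4;i,1/2)\ge\frac{\exp\{-(N/2-i)^2/i\}}{i+1}\ge\frac{e^{-16(T+1)}}{N+1}.
$$

Hence $\log p(y_{0:T})\ge-\mathcal O(kq)$.

*Conclusion.* By (18), the two cases are separated by a gap in log-likelihood of order at least $q^2/k^6$. For large $k$ this exceeds $2N^{1/3}$, so the assumed approximation decides satisfiability. The model can be written down in time polynomial in $N$, and $\log N=\Theta(k)$. A running time of $N^{o(\log N)}$ would thus decide 3-SAT on $k^2$ variables in time $2^{o(k^2)}$. ∎

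### C.3 Exact counts

We use Theorem 1.6 of Chen and Liu (2026). Let $\mu$ and $\nu$ be nonnegative weights on the subsets of a finite set $\mathcal U$, whose generating polynomials are log-concave on the positive orthant. Suppose that we are given evaluation oracles, one set in each support, and bounds on the ratios between positive weights. Then $\sum_S\mu(S)\nu(\mathcal U\setminus S)$ can be estimated within a factor $1\pm\varepsilon$ with probability at least $3/4$. The cost is polynomial in $|\mathcal U|$, $1/\varepsilon$ and the logarithms of the bounds.

*Proof of Proposition 4.3.* Introduce variables $z_{t,n}$ indexed by $\mathcal U=[0:T]\times[1:N]$, and define the following polynomials.

- $\Phi_0$ is the component of degree $i_0$ of $\prod_n(1-\alpha_0^n+\alpha_0^nz_{0,n})$.
- For $t\in[1:T]$, $\Phi_t$ is the component of degree $N-i_{t-1}+i_t$ of $\prod_n\sum_{\xi,\xi'}P_t^n(i_{t-1})(\xi,\xi')\,z_{t-1,n}^{1-\xi}z_{t,n}^{\xi'}$.
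- $\Phi_{T+1}$ is the component of degree $N-i_T$ of $\prod_n(1+z_{T,n})$.

For $z_{t,n}$ in the upper half-plane, a factor in the second product vanishes only if $z_{t-1,n}=-M_n(z_{t,n})$, with $M_n$ as in (8). This number has nonpositive imaginary part. So every $\Phi_t$ is stable.

The degrees fix the initial count and all increments of the count. Hence $\mathbb P(I_{0:T}=i_{0:T})$ is the coefficient of $\prod_{t,n}z_{t,n}$ in $\prod_{t=0}^{T+1}\Phi_t$.

The products over even $t$ and over odd $t$ are multi-affine, homogeneous and stable, with nonnegative coefficients. They are therefore log-concave (Brändén and Huh, 2020). Their coefficients are explicit products of model probabilities, and any population path with the given counts provides a set in each support. The theorem applies to these two products. ∎
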